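# SEPARATE STEPSIZES IN CQ-ALGORITHMS FOR THE SPLIT EQUALITY PROBLEM: SHARP CONVERGENCE CRITERIA IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-adaptive CQ-algorithms for the split equality problem compute a stepsize for each of the two variables and then use the smaller one for both. We determine how far the two stepsizes can be decoupled. Let the operators have norm at most one, and let the stepsizes lie in a compact subinterval of $(0,1)$. The relaxed algorithm converges weakly on every consistent problem if and only if the ratio of the stepsizes is the sum of a sequence of bounded variation and a square-summable sequence. With exact projections, a nonincreasing bound $\epsilon_n$ on the deviation of this ratio from a constant guarantees weak convergence if and only if $\sum\epsilon_n^2/n<\infty$. Every nonconstant rule that computes each stepsize from its own current Rayleigh quotient makes the relaxed algorithm diverge exponentially on some problem. The counterexamples behind these statements are infinite-dimensional. Separate running minima, in contrast, give strong convergence to the minimum-norm solution without knowledge of the operator norms.

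**Keywords.** Relaxed CQ-algorithm; Self-adaptive stepsize; Split equality problem; Variable metric; Weak convergence.

**2020 Mathematics Subject Classification.** 47J25, 65K15, 90C25.

## 1. Introduction

Consider real Hilbert spaces $H_1,H_2,H_3$, closed convex sets $C\subset H_1$ and $Q\subset H_2$, and bounded linear operators $A:H_1\to H_3$ and $B:H_2\to H_3$. The Split Equality Problem (SEP) of Moudafi [1] asks for

$$x\in C,\quad y\in Q\quad\text{with}\quad Ax=By. \tag{1.1}$$

The case $B=I$ is the split feasibility problem of Censor and Elfving [2]. One may think of two agents, each of whom controls one variable and observes the residual $r_n=Ax_n-By_n$.

The simultaneous CQ-algorithm [3] is the case $\alpha_n=\beta_n$ of

$$x_{n+1}=P_C(x_n-\alpha_nA^*r_n),\qquad y_{n+1}=P_Q(y_n+\beta_nB^*r_n). \tag{1.2}$$

Relaxed versions replace $C$ and $Q$ by half-spaces [4, 5]. Following Polyak [6] and López et al. [7], Dong, He and Zhao [8] avoided the operator norms by taking

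$$\alpha_n=\beta_n=\rho_n\min\left\{\frac{\|r_n\|^2}{\|A^*r_n\|^2},\frac{\|r_n\|^2}{\|B^*r_n\|^2}\right\}. \tag{1.3}$$

Yu and Wang [9] proposed projecting onto two consecutive half-spaces. Cao, Peng, Shi and Chen [10] combined this device with (1.3) and a shrinking factor in order to reach the minimum-norm solution.

The common stepsize has a cost. A change of units that multiplies $A$ by $10^3$ divides the first quotient in (1.3) by $10^6$, and the second agent inherits the small step. It is natural to ask whether each agent may keep its own quotient and, more generally, how much coordination the stepsizes need.

Iteration (1.2) is a variable metric method. For stepsizes in a compact subset of $(0,\infty)$, the convergence hypotheses of Combettes and Vũ [11], Bonettini and Prato [12], and Salzo [13] force the ratio

$$k_n=\alpha_n/\beta_n$$

to have bounded variation. We replace this sufficient condition by sharp ones. In the first two results below, $\|A\|,\|B\|\le1$ and the stepsizes lie in a compact subinterval of $(0,1)$.

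1. **Half-space projections (Theorem 3.1).** However many half-spaces are stored, weak convergence holds on all consistent problems exactly when $k_n=b_n+e_n$ with $\sum|b_{n+1}-b_n|+\sum e_n^2<\infty$. Otherwise even the residual can be unbounded.
2. **Exact projections (Theorems 4.1 and 4.2).** Here $\sum e_n^2$ may be weakened to $\sum e_n^2/n$, and this is optimal among nonincreasing bounds on $|e_n|$. A small persistent fluctuation of size $\epsilon$ changes the worst-case residual from $n^{-1/2}$ to $n^{-1/2+\Theta(\epsilon^2)}$.
3. **Self-adaptive stepsizes (Theorems 5.1 and 5.2).** The minimum in (1.3) cannot be dropped, even with exact projections and an arbitrarily small constant $\rho_n$. With half-spaces, every nonconstant rule based on an agent's current quotient alone fails. It is enough, however, for each agent to remember its previous stepsize.

For example, if $k_n=1+(-1)^nn^{-\gamma}$ for large $n$, bounded variation requires $\gamma>1$, whereas the true threshold for half-spaces is $\gamma>1/2$. For exact projections, all deviations of size $(\log n)^{-\gamma}$ are harmless precisely when $\gamma>1/2$.

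The negative statements above are proved in infinite dimension. They use a slowly turning curve, in the tradition of Hundal [14]; for the Gaussian curve, see also Bauschke and Tung [15]. Square summability is known to suffice for relative errors in the proximal point method [16], and our positive results use a similar absorption argument. The new ingredient is a mechanism that converts fluctuations of $k_n$ into growth by passing distance back and forth between the agents.

Section 2 collects the tools. Sections 3, 4 and 5 treat half-space projections, exact projections and self-adaptive stepsizes. Section 6 gives a planar example, and Section 7 concludes.

## 2. Preliminaries

The following notation is used throughout.

- $\Gamma$ is the solution set of (1.1), and $w_n=(x_n,y_n)$.
- $\Delta f_n=f_{n+1}-f_n$ for any sequence $\{f_n\}$.
- For $w^*=(x^*,y^*)\in\Gamma$, we put $X_n=\|x_n-x^*\|^2$ and $Y_n=\|y_n-y^*\|^2$.

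**Assumption 1.**

(A1) The problem is consistent: $\Gamma\neq\emptyset$.

(A2) Whenever half-spaces are used, $C=\{c\le0\}$ and $Q=\{q\le0\}$, where $c$ and $q$ are convex and Lipschitz on bounded sets.

**Assumption 2.**

(A3) $\|A\|,\|B\|\le1$, and $\alpha_n,\beta_n\in[a,1-a]$ for some $a>0$.

The norm bounds can be arranged by rescaling $x$ and $y$ separately. Under (A2), choose $\xi_n\in\partial c(x_n)$ and put

$$C_n=\{x:c(x_n)+\langle\xi_n,x-x_n\rangle\le0\}.$$

Let $\widehat C_n$ be the intersection of $C_n$ with any subfamily of $C_0,\dots,C_{n-1}$. Define $Q_n$ and $\widehat Q_n$ likewise. The choice in [9, 10] is $\widehat C_n=C_n\cap C_{n-1}$.

We use Opial's lemma and the following standard fact [17]. If nonnegative sequences satisfy $V_{n+1}\le(1+\delta_n)V_n-U_n$ and $\sum\delta_n<\infty$, then $V_n$ converges and $\sum U_n<\infty$.

**Lemma 2.1** ([18]). *Let $V_n,U_n\ge0$ satisfy*

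$$V_{n+1}\le(1-\delta_n)V_n+\delta_n\theta_n,\qquad V_{n+1}\le V_n-U_n+o(1),$$

*where $\delta_n\in(0,1)$ and $\sum\delta_n=\infty$. If $\limsup_i\theta_{n_i}\le0$ whenever $U_{n_i}\to0$, then $V_n\to0$.*

**Lemma 2.2.** *Let $x_{n+1}$ and $y_{n+1}$ be the projections of $x_n-\alpha_n(A^*r_n+\lambda_nx_n)$ and $y_n+\beta_n(B^*r_n-\lambda_ny_n)$ onto closed convex sets containing $x^*$ and $y^*$, respectively. Suppose that $\alpha_n\|A^*r_n\|^2$ and $\beta_n\|B^*r_n\|^2$ are at most $\rho\|r_n\|^2$. Then, with $D_n=\|\Delta x_n\|^2/\alpha_n+\|\Delta y_n\|^2/\beta_n$,*

$$\frac{\Delta X_n}{\alpha_n}+\frac{\Delta Y_n}{\beta_n}\le-(1-\sqrt\rho)(D_n+2\|r_n\|^2)-2\lambda_n\langle w_n,w_{n+1}-w^*\rangle.$$

*Proof.* The variational inequality for the first projection gives

$$\Delta X_n+\|\Delta x_n\|^2\le-2\alpha_n\langle A^*r_n+\lambda_nx_n,x_{n+1}-x^*\rangle.$$

Together with its counterpart for $y$, this bounds the left side of the claim by

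$$-D_n-2\langle r_n,r_{n+1}\rangle-2\lambda_n\langle w_n,w_{n+1}-w^*\rangle.$$

By Cauchy–Schwarz, $2|\langle r_n,\Delta r_n\rangle|\le2\sqrt{2\rho D_n}\,\|r_n\|\le\sqrt\rho\,(D_n+2\|r_n\|^2)$. □

The next lemma is the optimality system of the taut string problem; compare [19].

**Lemma 2.3.** *Let $\{k_n\}$ lie in a compact interval $J$, and let $\theta>0$. There are $b_n\in J$ and $s_n\in[-1,1]$ such that*

$$\Delta s_n=-\theta(k_n-b_n),\qquad s_{n+1}\Delta b_n=|\Delta b_n|.$$

*Proof.* Minimize $\frac\theta2\sum_{n\le N}(k_n-b_n)^2+\sum_{n<N}|\Delta b_n|$ over $\mathbb R^{N+1}$. Truncation shows that the minimizer lies in $J^{N+1}$. Its optimality conditions are $\theta(b_n-k_n)+s_n-s_{n+1}=0$, where $s_0=s_{N+1}=0$ and $s_{n+1}\in\partial|\cdot|(\Delta b_n)$. Let $N\to\infty$ along a diagonal subsequence. □

Let $\mathcal H=L^2(\mathbb R)$. We use two smooth curves on its unit sphere. The first is $g(\tau)=(2/\pi)^{1/4}e^{-(\cdot-\tau)^2}$, for which

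$$\langle g(\tau),g(\tau')\rangle=e^{-(\tau-\tau')^2/2}.$$

The second, $p(\tau)$, is the translate by $\tau$ of a fixed smooth function of norm one supported in $[0,1/10]$. Thus $p(\tau)\perp p(\tau')$ when $|\tau-\tau'|\ge1/10$.

**Lemma 2.4.** *There is $\eta_0\in(0,1/10)$ with the following property. Let $u_n=R_ng(\tau_n)$, where $R_n>0$, $0<d_n=\Delta\tau_n\le\eta_0$ and $|\Delta\log R_n|\le\eta_0d_n$. Then:*

*(a) $R_nd_n/2\le\|\Delta u_n\|\le2R_nd_n$;*

*(b) $\langle\Delta u_n,\Delta u_j\rangle\ge\frac12\|\Delta u_n\|\|\Delta u_j\|$ if $|\tau_j-\tau_n|\le1/2$;*

*(c) $\langle\Delta u_n,u_j\rangle\ge0$ if $\tau_j-\tau_n\ge1/2$.*

*Proof.* We have $\Delta u_n/(R_nd_n)=g'(\tau_n)+O(\eta_0)$. Also $\langle g'(\tau),g'(\tau+T)\rangle=(1-T^2)e^{-T^2/2}>0.6$ for $|T|\le1/2$. This gives (a) and (b). For $T=\tau_j-\tau_n\ge1/2$,

$$\log\frac{\langle u_{n+1},u_j\rangle}{\langle u_n,u_j\rangle}\ge d_n(T-d_n/2-\eta_0)>0.\qquad\square$$

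**The model problem.** The counterexamples of Sections 3–5 share the data

$$H_3=\mathcal H\times\mathbb R\times\mathcal H,\qquad H_1=\mathcal H\times H_3,\qquad H_2=\mathcal H\times\mathbb R,$$

$$A(u,z)=z,\qquad B(v,t)=(v,t,0),\qquad q(v,t)=t.$$

Thus $\|A\|=\|B\|=1$ and $\widehat Q_n=Q$. Only $C$ will vary. Given stepsizes, vectors $u_n,v_n\in\mathcal H$, and $h_n=(h_n',h_n'')\in[0,\infty)\times\mathcal H$, set

$$y_n=(v_n,0),\quad r_n=(\Delta v_n/\beta_n,h_n),\quad z_n=By_n+r_n,\quad x_n=(u_n,z_n). \tag{2.1}$$

Then $r_n=Ax_n-By_n$ and $y_{n+1}=P_Q(y_n+\beta_nB^*r_n)$. Moreover,

$$\|A^*r_n\|=\|r_n\|,\qquad\|B^*r_n\|^2=\|r_n\|^2-\|h_n''\|^2. \tag{2.2}$$

Put

$$N_n=\Delta x_n+\alpha_nA^*r_n,\qquad K_n=\{x:\langle N_n,x-x_{n+1}\rangle\ge0\}.$$

Since $x_n-\alpha_nA^*r_n=x_{n+1}-N_n$, every closed convex set $K$ satisfies

$$x_{n+1}\in K\subset K_n\quad\Longrightarrow\quad P_K(x_n-\alpha_nA^*r_n)=x_{n+1}. \tag{2.3}$$

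Expanding $2\langle N_n,x_{n+1}\rangle$ shows that $0\in K_n$ if and only if

$$\Delta\|x_n\|^2+k_n\Delta\|v_n\|^2+\Lambda_n\le0, \tag{2.4}$$

where $\Lambda_n=\|\Delta x_n\|^2+k_n\|\Delta v_n\|^2+2\alpha_n\langle r_n,r_{n+1}\rangle$.

Condition (2.4) explains the mechanism. If $\|v_n\|$ rises while $k_n$ is small and falls while $k_n$ is large, then $\|x_n\|$ is allowed to grow. To measure the growth we use

$$\phi(k,s)=\log\bigl(1+\eta^2k(2+s)\bigr).$$

For bounded $k>0$, $|s|\le1$ and small $\eta$, its mixed derivative satisfies

$$\phi_{ks}=\eta^2\bigl(1+\eta^2k(2+s)\bigr)^{-2}\ge\eta^2/2. \tag{2.5}$$

## 3. The First Algorithm

This section treats separate stepsizes with half-space projections.

**Algorithm 1.** *Initialization:* Take any $w_0\in H_1\times H_2$.

*Iterative Step:* Compute

$$x_{n+1}=P_{\widehat C_n}(x_n-\alpha_nA^*r_n),\qquad y_{n+1}=P_{\widehat Q_n}(y_n+\beta_nB^*r_n).$$

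In the *shrinking version*, as in [10], both arguments are multiplied by $1-\lambda_n$, where $\lambda_n\in[0,1)$. Write $\pi_n=\prod_{j<n}(1-\lambda_j)$.

**Lemma 3.1.** *Let $\alpha_n,\beta_n\in[a,1/a]$, $\omega_n\in[0,1/a]$ and $\lambda_n\in[0,1)$. There are $c_1>0$ and a decomposition $k_n=b_n+e_n$ with the following property. Put*

$$G_n=\sum_{j<n}(|\Delta b_j|+e_j^2).$$

*For every positive sequence $\{\zeta_n\}$ with $\sum\zeta_n^2\le1$, some model problem satisfying Assumption 1 has a trajectory of the shrinking version with*

$$\|r_n\|\ge c_1\zeta_n\pi_ne^{c_1G_n},\qquad\|B^*r_n\|=\|r_n\|/\sqrt{1+\omega_n^2}.$$

*This holds for every choice of subgradients and stored half-spaces.*

*Proof.* Constants in $O(\cdot)$ depend only on $a$. Let $\eta$ be small in terms of $a$, and put $\theta=\eta^2/160$. We first build a trajectory without shrinking.

**Step 1: the trajectory.** Take $b_n,s_n$ from Lemma 2.3 with $J=[a^2,a^{-2}]$, and let $e_n=k_n-b_n$. Define

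$$d_n=\theta\sup_j2^{-|n-j|}(|e_j|+\zeta_j),\qquad\tau_n=\sum_{j<n}d_j.$$

Then $|\Delta s_n|\le d_n=O(\eta^2)$ and $1/2\le d_{n+1}/d_n\le2$. Bounding the squared supremum by a sum gives

$$\sum_{j<n}d_j^2\le4\theta^2\sum_{j<n}e_j^2+O(1). \tag{3.1}$$

Let $E_0=1$ and

$$E_{n+1}\bigl(1+\eta^2k_n(2+s_{n+1})\bigr)=E_n\bigl(1+\eta^2k_n(2+s_n)-5d_n^2\bigr). \tag{3.2}$$

In (2.1), take

$$v_n=\eta\sqrt{E_n(2+s_n)}\,p(\tau_n),\qquad h_n=(0,\omega_n\Delta v_n/\beta_n),$$

and then $u_n=R_ng(\tau_n)$ with $R_n=\sqrt{E_n-\|z_n\|^2}$. Thus $\|x_n\|^2=E_n$. The formula for $\|B^*r_n\|$ follows from (2.2).

By (3.2), $\Delta\log E_n=O(\eta^2d_n)$. Hence $\|z_n\|=O(\eta\sqrt{E_n})$ and

$$\|\Delta v_n\|+\|r_n\|+\|r_{n+1}\|+\|\Delta z_n\|=O(\eta\sqrt{E_n}\,d_n). \tag{3.3}$$

It follows that $E_n/2\le R_n^2\le E_n$ and $\Delta\log R_n=O(\eta^2d_n)$. So Lemma 2.4 applies.

**Step 2: the half-spaces.** We claim that

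$$0\in K_n,\qquad x_n\notin K_n,\qquad x_i\in K_n\quad(i>n). \tag{3.4}$$

Lemma 2.4(a) and (3.3) give $\Lambda_n\le5E_nd_n^2$. Therefore (3.2) implies (2.4), and $0\in K_n$.

Both $N_n$ and $\Delta x_n$ have first component $\Delta u_n$, and their $H_3$-components are $O(\eta\|\Delta u_n\|)$. By Lemma 2.4(b),

$$\langle N_n,\Delta x_j\rangle>0\qquad\text{if }|\tau_j-\tau_n|\le1/2.$$

Taking $j=n$ shows that $x_n\notin K_n$. Summing over $n<j<i$ shows that $x_i\in K_n$ when $\tau_i-\tau_n\le1/2$.

Suppose that $\tau_i-\tau_n>1/2$. The $H_3$-component of $N_n$ involves only $p(\tau_n),p(\tau_{n+1}),p(\tau_{n+2})$, so it is orthogonal to $z_i$. Lemma 2.4(c) now gives $\langle N_n,x_i\rangle\ge0\ge\langle N_n,x_{n+1}\rangle$. This proves (3.4).

**Step 3: the constraint function.** Let $\ell_n(x)=\langle N_n,x_{n+1}-x\rangle/\|N_n\|$. Since $\ell_j(x_j)>0$, we can choose $\gamma_n\in(0,1]$ inductively so that

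$$\gamma_n\ell_n(x_j)\le\tfrac12\gamma_j\ell_j(x_j)\qquad(j<n).$$

By (3.4), $c=\sup_n\gamma_n\ell_n$ is finite, convex and $1$-Lipschitz, and $c(0)\le0$. Thus $0\in\Gamma$.

At $x_n$, every term with index other than $n$ is at most half of the positive $n$th term. So $c=\gamma_n\ell_n$ near $x_n$, and $C_n=K_n$. By (3.4), $x_{n+1}\in\widehat C_n\subset K_n$. Hence (2.3) shows that Algorithm 1 generates our trajectory.

For the shrinking version, use the points $\pi_nw_n$ and the half-spaces $\pi_{n+1}K_n$. Since $0\in K_n$ and $\pi_n$ is nonincreasing, (3.4) still holds, and the same argument applies.

**Step 4: growth.** Let $\Phi_n=\phi(b_n,s_n)-\phi(b_n,0)$, which is bounded. The quantity

$$\phi(k_n,s_n)-\phi(k_n,s_{n+1})+\Delta\Phi_n$$

equals

$$\int_{b_n}^{k_n}\!\int_{s_{n+1}}^{s_n}\phi_{ks}\,ds\,dk+\int_{b_n}^{b_{n+1}}\!\int_0^{s_{n+1}}\phi_{ks}\,ds\,dk.$$

By Lemma 2.3 and (2.5), this is at least $\frac{\eta^2}2(\theta e_n^2+|\Delta b_n|)$. Thus (3.2) gives

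$$\Delta(\log E_n+\Phi_n)\ge\tfrac{\eta^2}2(\theta e_n^2+|\Delta b_n|)-10d_n^2.$$

Summing and using (3.1), we obtain $\log E_n\ge\frac{\eta^2\theta}4G_n-O(1)$. Finally,

$$\beta_n\|r_n\|\ge\|\Delta v_n\|\ge\sqrt{\|v_n\|\|v_{n+1}\|}\,\|p(\tau_{n+1})-p(\tau_n)\|.$$

The right side is at least a constant times $\eta\sqrt{E_n}\,d_n$, and $d_n\ge\theta\zeta_n$. □

**Theorem 3.1.** *Fix stepsizes $\alpha_n,\beta_n\in[a,1-a]$ and a rule for storing half-spaces. Consider all problems satisfying Assumption 1 with $\|A\|,\|B\|\le1$. The following are equivalent.*

*(a) $k_n=b_n+e_n$ with $\sum|\Delta b_n|<\infty$ and $\sum e_n^2<\infty$.*

*(b) On every such problem, every trajectory of Algorithm 1 converges weakly to a solution.*

*(c) On every such problem, every trajectory of Algorithm 1 has bounded residuals.*

*Proof.* Assume (a). Truncating $b_n$ to $[a,1/a]$ increases neither $|\Delta b_n|$ nor $|e_n|$, so we may assume that it lies there. Lemma 2.2, with $\rho=1-a$ and $\lambda_n=0$, gives

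$$\Delta X_n+k_n\Delta Y_n\le-c_0(\|\Delta w_n\|^2+\|r_n\|^2)$$

for some $c_0=c_0(a)>0$. Put $W_n=X_n+b_nY_n$. The last inequality implies $Y_{n+1}=O(W_n)$, and hence $|\Delta Y_n|=O(\|\Delta w_n\|\sqrt{W_n})$. Since

$$\Delta W_n=\Delta X_n+k_n\Delta Y_n-e_n\Delta Y_n+Y_{n+1}\Delta b_n,$$

there is $M=M(a)$ such that

$$W_{n+1}\le(1+M|\Delta b_n|)W_n+M|e_n|\|\Delta w_n\|\sqrt{W_n}-c_0(\|\Delta w_n\|^2+\|r_n\|^2). \tag{3.5}$$

The middle term is at most $\frac{c_0}2\|\Delta w_n\|^2+O(e_n^2)W_n$. Therefore $W_n$ converges, $\Delta w_n\to0$ and $r_n\to0$. With $b_\infty=\lim b_n$, the sequence $X_n+b_\infty Y_n$ converges for every solution.

Also $c(x_n)\le\|\xi_n\|\|\Delta x_n\|\to0$, and the same bound holds for $q$. By weak lower semicontinuity, all weak cluster points belong to $\Gamma$. Opial's lemma in the norm $(\|x\|^2+b_\infty\|y\|^2)^{1/2}$ proves (b).

Clearly (b) implies (c). If (a) fails, then $G_n\to\infty$ in Lemma 3.1. Take $\lambda_n=\omega_n=0$, and choose $\zeta_n$ so that $\zeta_ne^{c_1G_n}$ is unbounded. Then (c) fails. □

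## 4. The Second Algorithm

With exact projections the residual is monotone, and much larger fluctuations are allowed.

**Algorithm 2.** *Initialization:* Take $w_0\in C\times Q$.

*Iterative Step:* Compute $w_{n+1}$ by (1.2).

**Theorem 4.1.** *Assume (A1) and (A3). For any decomposition $k_n=b_n+e_n$, put*

$$S_n=\sum_{j<n}\left(|\Delta b_j|+\frac{e_j^2}{j+1}\right).$$

*There are $M_1,\gamma>0$, depending only on $a$, such that Algorithm 2 has the following properties.*

*(a) $\|w_n-w^*\|^2+n\|r_n\|^2\le M_1e^{M_1S_n}\|w_0-w^*\|^2$ for every $w^*\in\Gamma$.*

*(b) If $S_n$ is bounded, then $w_n$ converges weakly to a solution and $\|r_n\|=o(n^{-1/2})$.*

*(c) In every case, $\|r_n\|=O(n^{-\gamma})$.*

*Proof.* Truncate $b_n$ as before. Inequality (3.5) remains valid. Since $w_n\in C\times Q$, the projections give $\langle r_n,\Delta r_n\rangle\le-D_n$. Also $\|\Delta r_n\|^2\le(\alpha_n+\beta_n)D_n$. Hence

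$$\|r_{n+1}\|^2\le\|r_n\|^2-2a\|\Delta w_n\|^2. \tag{4.1}$$

Let $V_n=W_n+\frac{c_0}2n\|r_n\|^2$. Add $\frac{c_0}2(n+1)$ times (4.1) to (3.5), and use Young's inequality with the resulting term $-c_0a(n+1)\|\Delta w_n\|^2$. This yields

$$V_{n+1}\le\bigl(1+O(\Delta S_n)\bigr)V_n-\tfrac{c_0}2\|r_n\|^2,$$

which proves (a).

If $S_n$ is bounded, then $V_n$ converges and $\sum\|r_n\|^2<\infty$. Monotonicity gives $n\|r_n\|^2\to0$. So $W_n$ converges, and Opial's lemma proves (b).

For (c), take $b_n=1$. We may assume that no residual vanishes. The middle term of (3.5) is at most

$$\tfrac{c_0}2\|r_n\|^2+O\bigl(\|\Delta w_n\|^2/\|r_n\|^2\bigr)W_n.$$

By (4.1), $a\|\Delta w_n\|^2/\|r_n\|^2\le\log(\|r_n\|/\|r_{n+1}\|)$. Thus, for some $P=P(a)>0$,

$$W_{n+1}\|r_{n+1}\|^P\le W_n\|r_n\|^P-\tfrac{c_0}2\|r_{n+1}\|^{P+2}.$$

Summation and monotonicity give (c) with $\gamma=1/(P+2)$. □

The next theorem shows that the exponent in (a) has the right order.

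**Theorem 4.2.** *Let $\alpha,\beta>0$, and let $\{\epsilon_n\}\subset[0,1/2]$ be nonincreasing. There are a consistent model problem and stepsizes*

$$\alpha_n=\alpha,\qquad|\beta/\beta_n-1|\le\epsilon_n,$$

*for which a trajectory of Algorithm 2 satisfies*

$$\|x_n\|\ge c_1\exp\Bigl(c_1\sum_{j=1}^n\epsilon_j^2/j\Bigr).$$

*If $\epsilon_n\equiv\epsilon$, then also $\|r_n\|\ge c_1\epsilon\,n^{-1/2+c_1\epsilon^2}$ for $n\ge1$. Here $c_1>0$ depends only on $\alpha$ and $\beta$.*

*Proof.* Put $\bar k=\alpha/\beta$. Choose $\eta$ small, then $\theta=\bar k\eta^2/80$, and then a large integer $n_0$. We define smooth functions of $t\ge n_0$, sample them at the integers, and renumber from zero at the end.

Write $\ell=\log t$, $\dot f=df/d\ell$ and $\Delta f(t)=f(t+1)-f(t)$. The notation $f=\mathcal O(\eta)$ means that $f$ and each of its $\ell$-derivatives are $O(\eta)$. The constants may depend on the order of the derivative and on $\alpha,\beta$, but not on $\eta$ or $\{\epsilon_n\}$.

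**Step 1: the second agent and the residual.** Fix a smooth probability density $\chi$ supported in $(1,2)$, and let

$$\bar\epsilon(t)=\int\epsilon_{\lceil t^\xi\rceil}\,\chi(\xi)\,d\xi.$$

This function is nonincreasing and lies between $\epsilon_{\lceil t^2\rceil}$ and $\epsilon_{\lceil t\rceil}$. Taking $\ell\xi$ as the integration variable shows that its $\ell$-derivatives are $O(1/\ell)$. Define

$$\delta=\theta(\bar\epsilon+\ell^{-2/3}),\qquad\dot\sigma=\delta,\qquad s=\cos\sigma,\qquad k=\bar k(1+\bar\epsilon\sin\sigma),$$

with $\sigma(n_0)=0$, and put $\beta(t)=\alpha/k(t)$. These stepsizes obey the required bound, also after renumbering. Define $E$ and $v$ by $E(n_0)=1$ and

$$\frac{\dot E}{E}=\frac{\eta^2k\delta\sin\sigma-5\delta^2}{1+\eta^2k(2+s)},\qquad v=\eta\sqrt{E(2+s)}\,p(\sigma). \tag{4.2}$$

With $\mu=\delta\sqrt E$, this says

$$\dot E+k\frac{d}{d\ell}\|v\|^2=-5\mu^2. \tag{4.3}$$

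Take $n_0$ so large that $\ell^{-1/3}\le\eta$ and $1/t\le\delta$. Then

$$\dot\delta/\delta=\mathcal O(\eta),\qquad\dot E/E=\delta\,\mathcal O(\eta),\qquad\dot\mu/\mu=\mathcal O(\eta),\qquad\dot v=\mu\,\mathcal O(\eta).$$

Differences are estimated from derivatives through $\Delta f(t)=\int_0^1\dot f(t+\xi)(t+\xi)^{-1}d\xi$. In particular, $\Delta v=\mu t^{-1}\mathcal O(\eta)$.

Define $r=(\Delta v/\beta(t),h',h'')$ by

$$\|r\|^2=\frac{2\mu^2}{\alpha t},\qquad h''=\omega\|r\|\,g(0),\qquad h'>0.$$

For this theorem take $\omega=0$. For later use, the proof only needs $\omega=\omega_0+\mathcal O(\eta)$ with a fixed $\omega_0\in[0,1)$.

Let $\nu=(\sqrt{1-\omega_0^2},\omega_0g(0))$, a unit vector. Write $z=(\bar z,h)$ as in (2.1), so that $\bar z=v+\Delta v/\beta(t)$. Then

$$\Delta\bar z=\frac\mu t\mathcal O(\eta),\qquad\alpha h=\frac{\sqrt{2\alpha}\,\mu}{\sqrt t}(\nu+\mathcal O(\eta)),\qquad\Delta h=-\frac{\mu}{\sqrt{2\alpha}\,t^{3/2}}(\nu+\mathcal O(\eta)). \tag{4.4}$$

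**Step 2: the first agent.** Let $R=\sqrt{E-\|z\|^2}$. The preceding estimates give $R=\sqrt E(1+\mathcal O(\eta))$ and $\dot R=\mu\,\mathcal O(\eta)$. By (4.4),

$$Z:=-\langle\Delta z+\alpha r,\Delta z\rangle=\mu^2t^{-2}(1+\mathcal O(\eta)).$$

Consequently the equation

$$(\Delta R)^2+2R(t)R(t+1)(1-e^{-d^2/2})=Z$$

has a positive solution $d=\delta t^{-1}(1+\mathcal O(\eta))$. Put $\tau_{n_0}=0$, $\Delta\tau_n=d(n)$ and $u_n=R_ng(\tau_n)$.

Lemma 2.4 applies. Moreover, $\|x_n\|^2=E_n$ and $\|\Delta u_n\|^2=Z_n$. The latter identity is exactly

$$\langle N_n,\Delta x_n\rangle=0. \tag{4.5}$$

**Step 3: signs of inner products.** Separate the $h$-coordinates from the others, and define $U_n,U_n',V_n,V_n'$ by

$$N_n=\Bigl(\frac{\mu_n}nU_n,\ \frac{\sqrt{2\alpha}\,\mu_n}{\sqrt n}U_n'\Bigr),\qquad\Delta x_n=\Bigl(\frac{\mu_n}nV_n,\ -\frac{\mu_n}{\sqrt{2\alpha}\,n^{3/2}}V_n'\Bigr).$$

We have

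$$\frac n{\mu_n}\Delta u_n=\frac{n\Delta R_n}{\mu_n}g(\tau_{n+1})+\frac{nR_nd_n}{\mu_n}\int_0^1g'(\tau_n+\xi d_n)\,d\xi.$$

The two coefficients are values of functions $\mathcal O(\eta)$ and $1+\mathcal O(\eta)$, and $d_n=O(\eta/n)$. Together with (4.4), this gives

$$U_n,V_n=(g'(\tau_n),0)+O(\eta),\qquad U_n',V_n'=\nu+O(\eta),\qquad\Delta U_n,\Delta U_n'=O(\eta/n).$$

The inner product $\langle N_n,\Delta x_j\rangle$ is a positive multiple of

$$F_j(n)=\langle U_n,V_j\rangle-\sqrt{n/j}\,\langle U_n',V_j'\rangle.$$

By (4.5), $F_j(j)=0$. For $n\ge j/16$,

$$F_j(n+1)-F_j(n)=O(\eta/n)-\frac{\sqrt{n/j}}{2n}(1+O(\eta))<0.$$

If $n<j/16$ and $\tau_j-\tau_n\le1/2$, then $F_j(n)\ge0.6-0.25-O(\eta)>0$. Therefore

$$\langle N_n,\Delta x_j\rangle\ \begin{cases}\le0,&j\le n,\\ \ge0,&j>n\text{ and }\tau_j-\tau_n\le1/2.\end{cases} \tag{4.6}$$

**Step 4: the set $C$.** On $[n,n+1]$, the function $k$ varies by $O(1/n)=O(\delta)$, while $\frac d{d\ell}\|v\|^2=O(\eta E\delta)$. Integrating (4.3) gives

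$$\Delta E_n+k_n\Delta\|v_n\|^2=-(5+O(\eta))\mu_n^2/n.$$

By (4.4), $\Lambda_n=(4+O(\eta))\mu_n^2/n$. So (2.4) holds and $0\in K_n$.

Summing (4.6) shows that $x_i\in K_n$ whenever $\tau_i-\tau_n\le1/2$. This includes all $i\le n$.

Suppose that $\tau_i-\tau_n>1/2$. Since $\Delta\sigma_j=d_j(1+O(\eta))$, we have $\sigma_i-\sigma_{n+2}\ge1/10$. The $\bar z$-components of $N_n$ and $x_i$ are thus orthogonal. Their $h$-components have positive inner product by (4.4), and their $u$-components have nonnegative inner product by Lemma 2.4(c). Hence $\langle N_n,x_i\rangle\ge0\ge\langle N_n,x_{n+1}\rangle$.

It follows that $C=\bigcap_nK_n$ contains $0$ and every $x_i$. The problem is consistent, and by (2.3) Algorithm 2 generates our trajectory.

**Step 5: growth.** By (4.2) and (2.5),

$$\frac d{d\ell}\bigl(\log E+\phi(\bar k,s)\bigr)\ge\bigl(\phi_s(k,s)-\phi_s(\bar k,s)\bigr)\delta\sin\sigma-5\delta^2\ge40\theta\bar\epsilon\,\delta\sin^2\sigma-5\delta^2.$$

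Since $\bar\epsilon$ is monotone, integration by parts shows that $\int\bar\epsilon\,\delta\cos2\sigma\,d\ell$ is bounded. Also $\delta\ge\theta\bar\epsilon$ and $\delta^2\le2\theta^2(\bar\epsilon^2+\ell^{-4/3})$. Thus

$$\log E_n\ge10\theta^2\int_{\log n_0}^{\log n}\bar\epsilon^2\,d\ell-O(1)\ge5\theta^2\sum_{j=1}^n\frac{\epsilon_j^2}j-M_2,$$

where $M_2$ depends only on $\alpha,\beta$ once $\eta$ and $n_0$ are fixed. Both conclusions follow from $\|x_n\|^2=E_n$ and $\|r_n\|^2=2E_n\delta_n^2/(\alpha n)$. □

**Corollary 4.1.** *Let $\bar k>0$, and let $\{\epsilon_n\}\subset[0,1/2]$ be nonincreasing. Algorithm 2 converges weakly for all problems, starting points and stepsizes satisfying (A1), (A3) and $|k_n/\bar k-1|\le\epsilon_n$ if and only if $\sum_{n\ge1}\epsilon_n^2/n<\infty$.*

*Proof.* Use Theorem 4.1 with $b_n=\bar k$, and Theorem 4.2 with $\alpha/\beta=\bar k$ and $\alpha,\beta<1/2$. □

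**Remark 4.1.** The sufficient condition extends to general variable metric forward–backward splitting. Let $F=f+\psi$ have a minimizer $w^*$, with $F(w^*)=0$. Here $f$ is convex with $L$-Lipschitz gradient, and $\psi$ is proper, convex and lower semicontinuous. Let the self-adjoint metrics $M_n$ and $M$ lie between $LI$ and $L'I$. A forward–backward step in the metric $M_n$ satisfies

$$2\bigl(F(w_{n+1})-F(z)\bigr)\le\|w_n-z\|_{M_n}^2-\|w_{n+1}-z\|_{M_n}^2.$$

Take $z=w^*$ and $z=w_n$. For $V_n=\|w_n-w^*\|_M^2+nF(w_n)$ and $n\ge1$, Young's inequality gives

$$V_{n+1}\le\bigl(1+O(\|M_n-M\|^2/n)\bigr)V_n-F(w_{n+1}).$$

As in Theorem 4.1, the condition $\sum\|M_n-M\|^2/n<\infty$ implies weak convergence and $F(w_n)=o(1/n)$. Theorem 4.2, with $\alpha=\beta=1/4$, shows that it is optimal among nonincreasing bounds on $\|M_n-M\|$.

## 5. The Third Algorithm

We now let each agent choose its stepsize from its own data. First consider rules without memory:

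$$\alpha_n=\Psi_1\bigl(\|A^*r_n\|/\|r_n\|\bigr),\qquad\beta_n=\Psi_2\bigl(\|B^*r_n\|/\|r_n\|\bigr). \tag{5.1}$$

Dropping the minimum in (1.3), with $\rho_n=\rho$, corresponds to $\Psi_1(s)=\Psi_2(s)=\rho/s^2$.

**Theorem 5.1.** *Let $\Psi_1,\Psi_2:(0,1]\to(0,\infty)$.*

*(a) If one of these functions is nonconstant, then Algorithm 1 with (5.1) has exponentially growing residuals for some problem and starting point. The same holds for its shrinking version whenever $\lambda_n\to0$.*

*(b) If one of them is $C^\infty$ and nonconstant on $(0,1)$, then Algorithm 2 with (5.1) has $\|w_n\|\ge c_1n^{c_1}$ for some problem, starting point and $c_1>0$.*

*The problems are infinite-dimensional, satisfy Assumption 1, and have $\|A\|=\|B\|=1$.*

*Proof.* By symmetry, assume that the function in question is $\Psi_2$. In the model problem, (2.2) gives $\alpha_n=\Psi_1(1)$.

(a) Choose $s,s'$ with $\Psi_2(s)\ne\Psi_2(s')$. In Lemma 3.1, let $(1+\omega_n^2)^{-1/2}$ alternate between $s$ and $s'$, and let $\beta_n$ take the corresponding values of $\Psi_2$. The resulting trajectory obeys (5.1).

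The number $|\Delta k_n|$ is a positive constant, and it is at most $|\Delta b_n|+|e_n|+|e_{n+1}|$. So $G_n$ grows at least linearly. Take $\zeta_n=1/(n+2)$, and note that $\pi_n=e^{-o(n)}$.

(b) Choose $s_0\in(0,1)$ with $\Psi_2'(s_0)\ne0$. Use the construction of Theorem 4.2 with $\alpha=\Psi_1(1)$, $\beta=\Psi_2(s_0)$, $\epsilon_n\equiv\eta$, and

$$\omega(t)=\sqrt{1-\Psi_2^{-1}(\beta(t))^2},$$

where the inverse is local. Then $\omega=\sqrt{1-s_0^2}+\mathcal O(\eta)$, as required, with constants now depending also on $\Psi_2$ and $s_0$. By (2.2), the trajectory obeys (5.1). □

For $\Psi_1(s)=\Psi_2(s)=\rho/s^2$, the points $s,s',s_0$ can be taken arbitrarily close to $1$. Divergence then occurs although all stepsizes stay arbitrarily close to $\rho$. The cause is their fluctuation, which the next algorithm removes.

**Algorithm 3.** *Initialization:* Take any $w_0$, any $\alpha_{-1},\beta_{-1}>0$, and $\rho\in(0,1)$. Let $\lambda_n>0$ satisfy $\lambda_n\to0$ and $\sum\lambda_n=\infty$.

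*Iterative Step:* Reading a quotient with zero denominator as $+\infty$, compute

$$\alpha_n=\min\left\{\alpha_{n-1},\frac{\rho\|r_n\|^2}{\|A^*r_n\|^2}\right\},\qquad\beta_n=\min\left\{\beta_{n-1},\frac{\rho\|r_n\|^2}{\|B^*r_n\|^2}\right\},$$

$$x_{n+1}=P_{\widehat C_n}\bigl(x_n-\alpha_n(A^*r_n+\lambda_nx_n)\bigr),\qquad y_{n+1}=P_{\widehat Q_n}\bigl(y_n+\beta_n(B^*r_n-\lambda_ny_n)\bigr).$$

**Theorem 5.2.** *Under Assumption 1, and for arbitrary bounded $A$ and $B$, the iterates of Algorithm 3 tend in norm to $w^*=P_\Gamma(0)$.*

*Proof.* The stepsizes are nonincreasing. They have positive limits because $A$ and $B$ are bounded. Put $V_n=\beta_nX_n+\alpha_nY_n$ and $M=\max\{\alpha_{-1},\beta_{-1}\}$. Multiply the inequality of Lemma 2.2 by $\alpha_n\beta_n$, and use

$$-2\langle w_n,w_{n+1}-w^*\rangle=\|\Delta w_n\|^2-\|w_n-w^*\|^2+\|w^*\|^2-\|w_{n+1}\|^2.$$

For some $c_0>0$ and all large $n$, we get

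$$V_{n+1}\le(1-\delta_n)V_n+\delta_n\theta_n-U_n,$$

where

$$\delta_n=\alpha_n\beta_n\lambda_n/M,\qquad\theta_n=M(\|w^*\|^2-\|w_{n+1}\|^2),\qquad U_n=c_0(\|\Delta w_n\|^2+\|r_n\|^2).$$

Since $\theta_n\le M\|w^*\|^2$, the iterates are bounded, and both inequalities of Lemma 2.1 hold.

Suppose that $U_{n_i}\to0$. As in Theorem 3.1, all weak cluster points of $w_{n_i}$, and hence of $w_{n_i+1}$, lie in $\Gamma$. Thus $\liminf_i\|w_{n_i+1}\|\ge\|w^*\|$, that is, $\limsup_i\theta_{n_i}\le0$. Lemma 2.1 gives $V_n\to0$. □

## 6. An Example in the Plane

If the separate quotients are allowed to become large, failure occurs already in dimension two.

Let $C=Q=\mathbb R$, $Ax=(x,0)$ and $By=(0,-y)$. Then $r_n=(x_n,y_n)$ and $\Gamma=\{0\}$. Fix $\rho\in(0,1/2)$. Rule (1.3) with $\rho_n=\rho$ gives $\|r_{n+1}\|\le(1-\rho)\|r_n\|$.

**Proposition 6.1.** *On this problem, Algorithm 2 with $\alpha_n=\rho\|r_n\|^2/\|A^*r_n\|^2$ and $\beta_n=\rho\|r_n\|^2/\|B^*r_n\|^2$ fails to converge to the solution for almost every starting point.*

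*Proof.* Put $z_n=x_n+iy_n$, $\omega_n=(z_n/\bar z_n)^2$ and $b=1-4\rho\in(-1,1)$. Outside a null set of starting points, direct calculation gives

$$\frac{z_{n+1}}{z_n}=\frac{\omega_n-b}{\omega_n-1},\qquad\omega_{n+1}=\omega_n\left(\frac{\omega_n-b}{1-b\omega_n}\right)^2.$$

A finite Blaschke product of degree at least two that fixes $0$ preserves Lebesgue measure on the circle and is ergodic [20]. By Jensen's formula, the integrable function $\log|(\omega-b)/(\omega-1)|$ has mean zero.

For an ergodic probability-preserving map, the partial sums of an integrable real function of mean zero return arbitrarily close to zero infinitely often, almost everywhere [21]. Hence $|z_0|$ is a cluster point of $|z_n|$ for almost every $z_0$. □

## 7. Conclusion

Under Assumptions 1 and 2, convergence of the relaxed CQ-algorithm on all problems is decided by the ratio of its two stepsizes, which must have bounded variation up to a square-summable error. Exact projections tolerate much more, with the sharp threshold $\sum\epsilon_n^2/n<\infty$. Separate Polyak-type stepsizes can diverge, while separate running minima reach the minimum-norm solution.

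Two questions are not settled here. For exact projections, we have characterized the admissible nonincreasing tolerances, but not the admissible individual stepsize sequences. Also, the necessity proofs use infinite dimension, and we do not know the corresponding criteria in a fixed finite dimension.
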